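# Optimal difference-of-convex decompositions for copositivity tests: Lorentzian certificates and diagonal scaling

Claude

*Autonomous unpublished manuscript*

**Abstract** The copositivity tests of Bomze and Eichfelder depend on the choice of a difference-of-convex (d.c.) decomposition. We show that a matrix passes, without subdivision and for some decomposition, exactly when it is the sum of a positive-semidefinite matrix and a nonnegative matrix with at most one positive eigenvalue. These $n\times n$ matrices form a cone which is not convex for $n\ge4$. Every matrix in its interior has a canonical diagonal scaling after which the spectral decomposition passes, with an eigenvector as test point. Weak membership in the cone can be decided to relative accuracy $\eta$ by $\mathcal O(n\log(2n/\eta))$ Newton steps. In exact real arithmetic, each step takes $\mathcal O(n^4)$ operations and a few eigendecompositions. Finally, we give matrices which are certified at the root after scaling, whereas the unscaled spectral decomposition, if kept throughout, needs $n^{\Omega(n)}$ subsimplices.

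**Keywords** copositive matrices · d.c. decomposition · Lorentzian matrices · matrix scaling

**Mathematics Subject Classification** 15B48 · 15A18 · 90C20 · 90C26 · 90C51

## 1 Preliminaries

### 1.1 Introduction

A symmetric matrix $Q$ is copositive if $x^\top Qx\ge0$ for all nonnegative vectors $x$. Deciding this property is co-NP-complete [12], so general algorithms subdivide the standard simplex and apply a cheap sufficient condition on each piece [3,7]. Bomze and Eichfelder [3] obtain three such conditions from a d.c. decomposition (d.c.d.) $Q=Q_+-Q_-$ with positive-semidefinite $Q_\pm$.

An indefinite matrix has infinitely many undominated d.c.d.s [4], and the outcome of the tests depends on which one is used. In [3] the spectral d.c.d. is selected, and this choice is supported by experiments. Here we ask what the best choice would achieve. *Which matrices pass the tests for some d.c.d., and can such a d.c.d. be found efficiently?*

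The closest earlier result is due to Anstreicher and Burer [2], who compute the best classical d.c. bound for a quadratic form on the simplex by a semidefinite program; see also [5]. The tests of [3] differ from that bound in that they rescale the vertices by factors depending on the d.c.d. We shall see that this makes them strictly stronger once the d.c.d. is optimized. It also makes the set of certifiable matrices nonconvex, so this set has no semidefinite representation. Other criteria for selecting d.c.d.s, aimed at local and at cutting-plane methods, are studied in [1,14]. Tanaka and Yoshise [17] discuss the LP test of [3] for the spectral d.c.d., and develop other spectral tests. To our knowledge, the tests of [3] have not been optimized over all d.c.d.s before.

We proceed as follows. Section 2 identifies the cone $\mathcal D_n$ of matrices which pass for some d.c.d. Section 3 contains the first main result, Theorem 3.4: on the interior of $\mathcal D_n$, the spectral d.c.d. always succeeds after a canonical diagonal scaling. This scaling comes from a nonconvex optimization problem whose stationary points are all globally optimal. For positive-semidefinite matrices it reduces to the scaling to constant row sums studied by Marshall and Olkin [11] and by Khachiyan and Kalantari [9]. Section 4 contains the second main result, Theorem 4.3: a path-following method finds a passing d.c.d. in a number of steps which is linear in $n$ and logarithmic in a condition measure. Section 5 shows that the wrong scaling can cost superexponentially many subsimplices, and Section 6 concludes.

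### 1.2 Terminology and the three tests

We write $\mathcal S^n$ for the symmetric $n\times n$ matrices, $\preceq$ for the semidefinite order, and $\|\cdot\|$ for the Euclidean and the spectral norm. Further, $e_i$ are the unit vectors, $e$ is the all-ones vector, $E=ee^\top$, and
$$\Delta^s=\{x\in\mathbb R^n_+:e^\top x=1\},\qquad \operatorname{Pos}(Q)=\{x\in\mathbb R^n:x^\top Qx\ge0\}.$$
The spectral d.c.d. $Q=[Q]_+-[Q]_-$ is the unique one with $[Q]_+[Q]_-=O$.

Given any d.c.d., put $d_i=\sqrt{(Q_-)_{ii}}$. We say that the d.c.d. *passes* if
$$x^\top Q_+x\ge(d^\top x)^2\quad\text{for all }x\in\mathbb R^n_+ . \tag{1.1}$$
Then $Q$ is copositive, because $(Q_-)_{ij}\le d_id_j$. For $d>0$, (1.1) is exactly the QP test of [3, Theorem 2.8] on $\Delta^s$.

The other two tests imply (1.1). The LP test [3, Theorem 2.6] asks for a test point $x\ge0$ with
$$Q_+x>0\quad\text{and}\quad (x^\top Q_+x)(Q_-)_{ii}\le(Q_+x)_i^2\ \text{ for all }i. \tag{1.2}$$
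In that case $p=Q_+x/\sqrt{x^\top Q_+x}$ satisfies $p\ge d$ and $pp^\top\preceq Q_+$. The test of [3, Theorem 2.9] is (1.1) with $d$ replaced by a multiple of $[\sqrt{(Q_+)_{ii}}]_i$ which is at least $d$.

On a subsimplex with vertex matrix $W$, the tests are applied to the *inherited* d.c.d. $W^\top Q_\pm W$. Adding the same matrix $C\succeq O$ to $Q_+$ and $Q_-$ never helps in (1.1), since the new vector $d'$ satisfies $d'_id'_j\ge d_id_j+C_{ij}$.

We also need some Lorentz geometry. On $\mathbb R^{1+s}$, with $s\ge0$, put
$$J=\operatorname{Diag}(1,-1,\dots,-1),\qquad [a,b]=a^\top Jb,\qquad K=\{(a_0,\bar a):a_0>\|\bar a\|\},$$
and $|a|=\sqrt{[a,a]}$ for $a\in K$. The set where $[a,a]>0$ has the two components $\pm K$. For $a\in K$, the form $-[\cdot,\cdot]$ is positive-definite on $\{y:[a,y]=0\}$. The reverse Cauchy–Schwarz inequality states that
$$[a,b]\ge|a|\,|b|\quad\text{for }a,b\in K, \tag{1.3}$$
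with equality only if $a$ and $b$ are parallel.

## 2 The matrices within reach of the tests

### 2.1 Lorentzian certificates

Following the terminology of [6], we call $L\in\mathcal S^n$ *Lorentzian* if it has nonnegative entries and at most one positive eigenvalue. A *certificate* for $Q$ is a Lorentzian matrix $L\preceq Q$ with positive diagonal.

**Lemma 2.1** *(a) A matrix $L$ is Lorentzian if and only if*
$$L=pp^\top-X\quad\text{with } p\ge0,\ X\succeq O,\ \text{and } X_{ii}\le p_i^2\text{ for all }i. \tag{2.1}$$
*In this case $L_{ij}\ge\sqrt{L_{ii}L_{jj}}$, and we can arrange that $Xp=0$ and $\|p\|^2=\lambda_{\max}(L)$.*

*(b) If $L$ is Lorentzian, $\lambda_{\max}(L)\le1$ and $0<\eta\le1$, then $L+\eta E$ has a certificate with all diagonal entries at least $\eta^2/16$.*

*Proof* (a) A matrix of the form (2.1) has at most one positive eigenvalue, and
$$p_ip_j=\sqrt{(L_{ii}+X_{ii})(L_{jj}+X_{jj})}\ge\sqrt{L_{ii}L_{jj}}+X_{ij}.$$
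Conversely, let $L$ be Lorentzian. By the Perron–Frobenius theorem, $\lambda_{\max}(L)\ge0$ has a nonnegative unit eigenvector $u$. Take $p=\sqrt{\lambda_{\max}(L)}\,u$ and $X=pp^\top-L$.

(b) Choose (2.1) with $\|p\|\le1$ and put $p'=\sqrt{1-\eta/4}\,p+\frac\eta2e$. The Cauchy–Schwarz inequality gives $p'p'^\top\preceq pp^\top+\eta E$. Also $p'_i\ge p_i+\eta/4$. Hence $p'p'^\top-X$ is the required certificate. □

**Theorem 2.2** *For $Q\in\mathcal S^n$ the following are equivalent:*

*(a) some d.c.d. of $Q$ passes;*

*(b) $Q\succeq L$ for some Lorentzian $L$;*

*(c) $\mathbb R^n_+\subseteq\{x:p^\top x\ge\sqrt{x^\top Xx}\}\subseteq\operatorname{Pos}(Q)$ for some $p\in\mathbb R^n$ and $X\succeq O$.*

*Let $\mathcal D_n$ be the cone of these matrices. Then $Q\in\operatorname{int}\mathcal D_n$ if and only if $Q$ has a certificate.*

*Proof* Assume (a) and write $Q_+=A^\top A$. Condition (1.1) says that
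$$\min_{x\in\Delta^s}\ \max_{\|a\|\le1}\ (A^\top a-d)^\top x\ge0.$$
By the minimax theorem, $p=A^\top a\ge d$ for some $a$ with $\|a\|\le1$. Then $pp^\top\preceq Q_+$, so $L=pp^\top-Q_-$ satisfies (b).

Assume (b) and write $L$ as in (2.1). Then (c) holds, and the d.c.d. with $Q_-=X$ and $Q_+=Q-L+pp^\top$ passes.

Assume (c). Then $L=pp^\top-X$ satisfies (2.1), and $\operatorname{Pos}(L)\subseteq\operatorname{Pos}(Q)$. If $L=O$, this means $Q\succeq O$. Otherwise $e^\top Le>0$. The S-lemma [15] states that the inclusion, together with one point where the form of $L$ is positive, implies $Q\succeq\mu L$ for some $\mu\ge0$. So (b) holds.

If $L$ is a certificate and $\eta=\min_iL_{ii}$, then $L-\eta I$ is Lorentzian and lies below every $Q'$ with $\|Q'-Q\|\le\eta$. Conversely, let $Q\in\operatorname{int}\mathcal D_n$, where we may assume $\|Q\|\le1$. Then $Q\succeq L+\eta E$ for some Lorentzian $L$ and small $\eta>0$, and Lemma 2.1(b) applies. □

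### 2.2 Comparison with other conditions

**Proposition 2.3** *Every $Q\in\mathcal D_n$ satisfies $\operatorname{tr}[Q]_-\le\lambda_{\max}(Q)$. The convex hull of $\mathcal D_n$ consists of all sums of a positive-semidefinite and a nonnegative symmetric matrix. For $n\ge4$, the cone $\mathcal D_n$ is not convex.*

*Proof* Let $L\preceq Q$ be Lorentzian. Monotonicity of eigenvalues and $\operatorname{tr}L\ge0$ give
$$\operatorname{tr}[Q]_-\le\operatorname{tr}[L]_-\le\lambda_{\max}(L)\le\lambda_{\max}(Q).$$
The second assertion holds since $\mathcal D_n$ contains all positive-semidefinite matrices and all $e_ie_j^\top+e_je_i^\top$. The matrix of the form $2x_1x_2+2x_3x_4$ lies in the convex hull but violates the inequality. □

Next we compare lower bounds for $\alpha_Q=\min\{x^\top Qx:x\in\Delta^s\}$. Define
$$\ell_{\rm sec}(Q)=\sup_{\text{d.c.d.s}}\ \min_{x\in\Delta^s}\Big(x^\top Q_+x-\sum_i(Q_-)_{ii}x_i\Big),\qquad \ell_{\rm Lor}(Q)=\sup\{t:Q-tE\in\mathcal D_n\}.$$
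The secant bound $\ell_{\rm sec}$ is at least as large as every bound obtained, as in [2], by minimizing the convex and the concave part separately.

**Proposition 2.4** *We have $\ell_{\rm sec}(Q)\le\ell_{\rm Lor}(Q)\le\alpha_Q$. The first inequality can be strict for $n=3$.*

*Proof* The second inequality is clear. For the first, fix a d.c.d. and let the inner minimum $t$ be attained at $\bar x$. Put
$$c=2Q_+\bar x-(\bar x^\top Q_+\bar x+t)e,\qquad L=\tfrac12(ec^\top+ce^\top)-Q_- .$$
First-order optimality gives $c_i\ge(Q_-)_{ii}$, so $L$ has nonnegative entries. It is negative-semidefinite on $e^\perp$, hence Lorentzian. Moreover,
$$Q-tE-L=(I-\bar xe^\top)^\top Q_+(I-\bar xe^\top)\succeq O.$$

Now take the Lorentzian matrix $Q=e_1e_2^\top+e_2e_1^\top\in\mathcal S^3$, for which $\ell_{\rm Lor}(Q)=\alpha_Q=0$. Let $x=(\frac14,\frac14,\frac12)^\top$ and $y=e_1-e_2$. Then $\operatorname{Diag}x-xx^\top\succeq\frac18yy^\top$, and every d.c.d. has $y^\top Q_-y\ge-y^\top Qy=2$. So the secant objective at $x$ is
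$$x^\top Qx-\operatorname{tr}\big(Q_-(\operatorname{Diag}x-xx^\top)\big)\le\tfrac18-\tfrac14 .$$
Thus $\ell_{\rm sec}(Q)\le-\frac18$. □

## 3 The best d.c. decomposition

We measure a certificate by the geometric mean of its diagonal, and consider the problem
$$\kappa(Q)=\sup\Big\{\Big(\prod_iL_{ii}\Big)^{1/n}:L\text{ is a certificate for }Q\Big\}. \tag{3.1}$$
If there is no certificate, we put $\kappa(Q)=0$. Thus $\kappa(Q)>0$ exactly on $\operatorname{int}\mathcal D_n$.

### 3.1 Splittings and rotations

Let $Q$ have $r\ge1$ positive and $s$ negative eigenvalues. A *splitting* of $Q$ is a pair $M\in\mathbb R^{(1+s)\times n}$, $N\in\mathbb R^{(r-1)\times n}$ with
$$Q=M^\top JM+N^\top N .$$
Empty matrices are allowed. We denote the columns of $M$ and $N$ by $m_i$ and $\nu_i$. Since $Q$ has rank $r+s$, the stacked matrix $Z=\binom MN$ has full row rank, and its rows span the range of $Q$. Hence any two splittings are related by $Z'=TZ$, where
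$$T^\top\hat JT=\hat J=T\hat JT^\top,\qquad \hat J=\operatorname{Diag}(J,I). \tag{3.2}$$

A splitting is *admissible* if $m_i\in K$ for all $i$. In this case $L=M^\top JM$ is a certificate with $L_{ii}=|m_i|^2$. Writing $M=\binom{p^\top}{B}$, we obtain the passing d.c.d.
$$Q_+=pp^\top+N^\top N,\qquad Q_-=B^\top B. \tag{3.3}$$
For an admissible splitting we define
$$\psi(M)=\sum_i\log|m_i|,\qquad D_M=\operatorname{Diag}\big(|m_1|^{-1},\dots,|m_n|^{-1}\big).$$

**Lemma 3.1** *If $\kappa(Q)>0$, then (3.1) has an optimal solution, and every optimal solution equals $M^\top JM$ for some admissible splitting.*

*Proof* The set of Lorentzian $L\preceq Q$ is closed. It is bounded because $Q-L\succeq O$ has trace at most $\operatorname{tr}Q$. So an optimal $L$ exists, and its entries are positive by Lemma 2.1(a).

Suppose that $c\ne0$ lies in the ranges of both $L$ and $Q-L$. For small $t>0$, the matrix $L+tcc^\top$ has positive entries, has the inertia of $L$, and lies below $Q$. This contradicts optimality. So the two ranges intersect trivially.

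Use (2.1) with $Xp=0$ to write $L=M^\top JM$, where $M$ has full row rank and positive first row. Write $Q-L=N^\top N$ with $N$ of full row rank. The stacked matrix then has full row rank, so Sylvester's law of inertia shows that $M$ has $1+s$ rows and $N$ has $r-1$ rows. □

To move between splittings we use a Julia operator, the indefinite version of the Halmos rotation (see [8]). Let $G\in\mathbb R^{(1+s)\times(r-1)}$ satisfy $G^\top JG\prec I$, and put
$$\Gamma=(I-G^\top JG)^{1/2},\qquad A=I-G(I+\Gamma)^{-1}G^\top J,$$
$$M_G=AM+GN,\qquad N_G=\Gamma N-G^\top JM. \tag{3.4}$$
Direct multiplication gives $A^\top J=JA$, then $AG=G\Gamma$, and then $A^2=I-GG^\top J$. These identities show that $(M_G,N_G)$ is again a splitting of $Q$.

For an admissible splitting and arbitrary $G$, let $a_i=m_i/|m_i|$ and $y_i=G\nu_i/|m_i|$, and define
$$\alpha_i=[a_i,y_i],\qquad \beta_i=\sqrt{\alpha_i^2-[y_i,y_i]},\qquad \rho_i=\|G^\top Ja_i\|,$$
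$$g(G)=\sum_i\alpha_i,\qquad h(G)=\sum_i(\alpha_i^2+\beta_i^2+\rho_i^2).$$
Here $\beta_i$ is the length of $y_i-\alpha_ia_i$ with respect to $-[\cdot,\cdot]$. The form $g$ is linear. The quadratic form $h$ is positive-definite, because $h(G)=0$ forces $GN=O$.

Expanding (3.4) at $G=O$ gives $\psi(M_G)=\psi(M)+g(G)-\frac12h(G)+\mathcal O(\|G\|^3)$. So at every admissible splitting, $\psi$ has a negative-definite Hessian in the coordinates $G$. The next lemma gives a bound with constants independent of the data.

**Lemma 3.2** *Let $(M,N)$ be admissible and $h(G)\le\frac1{16}$. Then $(M_G,N_G)$ is well defined and admissible, and*
$$\psi(M_G)\ge\psi(M)+g(G)-5h(G).$$

*Proof* Fix $i$, drop this index, and put $\zeta=\alpha^2+\beta^2+\rho^2\le\frac1{16}$. Let $w=G^\top Ja$. From $J\preceq Jaa^\top J$ we get $G^\top JG\preceq ww^\top\prec I$, so (3.4) is well defined.

Write $Aa=(1-\theta)a+c$ with $[a,c]=0$. Then
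$$\theta=w^\top(I+\Gamma)^{-1}w\in[0,\rho^2],\qquad [Aa,Aa]=[a,A^2a]=1-\rho^2 .$$
Therefore $-[c,c]=(1-\theta)^2-1+\rho^2\le\rho^2$. The new column, divided by $|m|$, is
$$Aa+y=(1-\theta+\alpha)\,a+(c+y-\alpha a).$$
The coefficient of $a$ is at least $1+t$, where $t=\alpha-\rho^2$. The remaining vector is $J$-orthogonal to $a$ and has length at most $\rho+\beta$.

We have $t^2\le(|\alpha|+\rho/4)^2\le\frac{17}{16}\zeta$. Hence $1+t>0$ and $(1+t)^2\ge\frac12$, so that
$$u:=\frac{(\rho+\beta)^2}{(1+t)^2}\le4\zeta\le\frac14 .$$
Thus the new column lies in $K$. Using $\log(1+x)\ge x-x^2$ for $x\ge-\frac12$, we find
$$\log|Aa+y|\ge\log(1+t)+\tfrac12\log(1-u)\ge t-t^2-\tfrac58u\ge\alpha-5\zeta .$$
Summing over $i$ gives the result. □

### 3.2 Stationary splittings are optimal

Note that $g(G)=\operatorname{tr}(G^\top JMD_M^2N^\top)$. We call an admissible splitting *stationary* if $g$ vanishes, that is, if
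$$MD_M^2N^\top=O. \tag{3.5}$$
By Lemma 3.2, every splitting which maximizes $\psi$ is stationary. The converse is the key step. Its proof combines a trace identity with a linear retraction of a Lorentz cone onto one of its sections; for such retractions see [10, Lemma 2.3].

**Lemma 3.3** *Let $(M,N)$ be a stationary and $(M',N')$ an admissible splitting of $Q$. Put $D=D_M$ and*
$$U=D^2M^\top(MD^2M^\top)^{-1},\qquad C=M'U .$$

*(a) We have $MU=I$ and $NU=O$. The matrix $C$ is invertible, and $C^{-1}K\subseteq K$.*

*(b) We have $\sum_i|m'_i|/|m_i|\le n$.*

*(c) The matrix $M^\top JM$ is the unique optimal solution of (3.1).*

*Proof* (a) The first two identities follow from the definition of $U$ and (3.5). They give $U^\top QU=J$, and therefore
$$C^\top JC=J-(N'U)^\top(N'U)\preceq J. \tag{3.6}$$
Let $x$ be the first column of $D^2M^\top$. Its entries are positive, so $\xi=Mx$ and $M'x$ both lie in $K$. Also $U\xi=x$, whence $C\xi=M'x\in K$.

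Thus the form $C^\top JC$ is positive at $\xi$, and by (3.6) it is negative-definite on a subspace of dimension $s$. So $C$ is invertible. For $b\in K$, (3.6) gives $[C^{-1}b,C^{-1}b]\ge[b,b]>0$. The connected set $C^{-1}K$ therefore lies in $K\cup-K$. As it contains $\xi$, it lies in $K$.

(b) The columns $v_i$ of $V=C^{-1}M'$ lie in $K$ and satisfy $|v_i|\ge|m'_i|$. From $VU=I$ we get $VD^2M^\top=MD^2M^\top$. Multiply by $J$, take traces, and apply (1.3):
$$n=\sum_i\frac{[m_i,m_i]}{|m_i|^2}=\sum_i\frac{[v_i,m_i]}{|m_i|^2}\ge\sum_i\frac{|v_i|}{|m_i|}\ge\sum_i\frac{|m'_i|}{|m_i|}. \tag{3.7}$$

(c) By (b) and the arithmetic–geometric mean inequality, $\psi(M')\le\psi(M)$. Equality requires $|m'_i|=|m_i|$ for all $i$. Then equality holds throughout (3.7), which forces $V=M$. Hence
$$M'^\top JM'=M^\top C^\top JCM\preceq M^\top JM .$$
The two sides have the same diagonal, so they coincide. Now apply Lemma 3.1. □

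### 3.3 The canonical scaling

**Theorem 3.4** *A matrix $Q\in\mathcal S^n$ lies in $\operatorname{int}\mathcal D_n$ if and only if there are a positive-definite diagonal matrix $D$ and a vector $p>0$ such that $\tilde Q=DQD$ satisfies*
$$\tilde Qp=\|p\|^2p\qquad\text{and}\qquad p_i^2-([\tilde Q]_-)_{ii}=1\ \text{ for all }i. \tag{3.8}$$
*In this case:*

*(a) the pair $(D,p)$ is unique;*

*(b) $D^{-1}(pp^\top-[\tilde Q]_-)D^{-1}$ is the unique optimal solution of (3.1);*

*(c) the spectral d.c.d. of $\tilde Q$ satisfies the LP test (1.2) strictly, with the eigenvector $p$ as test point.*

*Proof* Let $Q\in\operatorname{int}\mathcal D_n$. By Lemmas 3.1 and 3.2 there is a stationary splitting. Put $D=D_M$, $\tilde L=DM^\top JMD$ and $\tilde P=DN^\top ND$. Then $\tilde L$ is Lorentzian with unit diagonal, and $\tilde L\tilde P=O$ by (3.5). Write $\tilde L=pp^\top-X$ as in Lemma 2.1, with $Xp=0$. In
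$$\tilde Q=pp^\top+\tilde P-X$$
the three positive-semidefinite matrices have mutually orthogonal ranges. Hence $X=[\tilde Q]_-$, and (3.8) follows.

Conversely, assume (3.8). Factor $[\tilde Q]_-=B^\top B$ and $[\tilde Q]_+-pp^\top=\tilde N^\top\tilde N$, with factors of full row rank. Then
$$M=\binom{p^\top}{B}D^{-1},\qquad N=\tilde ND^{-1}$$
is an admissible splitting of $Q$ with $D_M=D$. In particular $Q\in\operatorname{int}\mathcal D_n$. The splitting is stationary, because the rows of $\tilde N$ are orthogonal to $p$ and to the rows of $B$.

Lemma 3.3(c) now gives (b). The diagonal of the optimal solution determines $D$, and then (3.8) determines $p$. This proves (a). For $x=p$, the inequalities in (1.2) read $\|p\|^4(p_i^2-1)\le\|p\|^4p_i^2$, which proves (c). □

So, away from the boundary of $\mathcal D_n$, the search over all d.c.d.s and all test points reduces to the choice of $n$ scaling factors. For $Q\succeq O$, (3.8) becomes $p=e$ and $DQDe=ne$, the scaling of [9,11]. In general, the proof writes $DQD$ as the sum of a positive-semidefinite and a nonnegative matrix which commute. Thus $DQD$ also belongs to the class $\mathcal G_n$ of [17].

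## 4 A path-following approach

The plan is that of the method of centers with damped Newton steps [13,16]. Since (3.1) is not a convex program, the usual estimates are replaced by Lemmas 3.2 and 3.3. We work in exact real arithmetic and count a symmetric eigendecomposition of order at most $n$ as $\mathcal O(n^3)$ operations. Constants are not optimized.

### 4.1 Newton steps

At an admissible splitting, let $\hat G$ maximize $g-\frac12h$, and put $\delta=\sqrt{h(\hat G)}$. Then
$$g(\hat G)=\delta^2\qquad\text{and}\qquad g(G)^2\le\delta^2h(G)\ \text{ for all }G.$$
A *Newton step* is the rotation (3.4) with $G=\hat G/(10\max\{1,\delta\})$. By Lemma 3.2, it preserves admissibility and
$$\psi(M_G)-\psi(M)\ge\tfrac1{20}\min\{1,\delta^2\}. \tag{4.1}$$
The *gap* of the splitting is $\gamma=\frac n2\log\kappa(Q)-\psi(M)\ge0$.

**Lemma 4.1** *Let $(M,N)$ be admissible with gap $\gamma\le\frac16$. Then $\delta^2\ge\gamma/10$, so a Newton step multiplies the gap by at most $\frac{199}{200}$. Moreover, if $(M^*,N^*)$ is stationary, the ratios $z_i=|m_i^*|/|m_i|$ satisfy $\frac12\le z_i\le2$ and $|z_i-1|\le4\sqrt\gamma$.*

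*Proof* Let $\varphi(t)=t-1-\log t$. This convex function is nonnegative, vanishes at $1$, and exceeds $\frac16$ at $\frac12$ and at $2$. Also $\varphi(t)\ge(t-1)^2/4$ on $(0,2]$. We have $\sum_i\log z_i=\gamma$, and Lemma 3.3(b) gives $\sum_i1/z_i\le n$. Hence $\sum_i\varphi(1/z_i)\le\gamma$, which implies both assertions about $z_i$.

Next we construct a direction towards the optimum. By (3.2), $M^*=T_1M+T_2N$, where
$$T_1JT_1^\top+T_2T_2^\top=J,\qquad T_1^\top JT_1\preceq J. \tag{4.2}$$
Apply Lemma 3.3(a) with $(M^*,N^*)$ as the stationary splitting. From $Z=\hat JT^\top\hat JZ^*$ and $Z^*U=\binom IO$ we get $C=MU=JT_1^\top J$. So $S=T_1^{-1}$ exists, and $C^{-1}=JS^\top J$ maps $K$ into $K$. Put $G=ST_2$. Then (4.2) gives
$$m_i+G\nu_i=Sm_i^*,\qquad SJS^\top=J+GG^\top,\qquad S^\top JS\succeq J .$$
The second relation yields $|C^{-1}a_i|^2=(Ja_i)^\top SJS^\top(Ja_i)=1+\rho_i^2$. By the first relation and (1.3),
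$$1+\alpha_i=\frac{[a_i,Sm_i^*]}{|m_i|}=\frac{[C^{-1}a_i,m_i^*]}{|m_i|}\ge z_i\sqrt{1+\rho_i^2}. \tag{4.3}$$
By the first and third relations,
$$(1+\alpha_i)^2-\beta_i^2=\frac{[Sm_i^*,Sm_i^*]}{|m_i|^2}\ge z_i^2. \tag{4.4}$$

Put $t_i=1+\alpha_i-z_i$, which is nonnegative by (4.3). Abbreviating $g=g(G)$, we have
$$g=\gamma+\sum_it_i+\sum_i\varphi(z_i)\ge\gamma+\sum_it_i+\tfrac14\sum_i(z_i-1)^2 .$$
On the other hand, $\alpha_i^2\le2t_i^2+2(z_i-1)^2$, while (4.3) and (4.4) give
$$\beta_i^2+\rho_i^2\le(1+z_i^{-2})(2z_it_i+t_i^2)\le5t_i+5t_i^2 .$$
Therefore
$$h(G)\le5\sum_it_i+2\sum_i(z_i-1)^2+7\sum_it_i^2\le8g+7g^2 .$$
We may assume $\gamma>0$. Then
$$\delta^2\ge\frac{g^2}{h(G)}\ge\frac g{8+7g}\ge\frac\gamma{8+7\gamma}\ge\frac\gamma{10},$$
and the contraction follows from (4.1). □

**Lemma 4.2** *A Newton step can be carried out with $\mathcal O(n^4)$ operations.*

*Proof* With the positive-definite matrices $H=JMD_M^2M^\top J$ and $F=ND_M^2N^\top$, we have
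$$h(G)=\operatorname{tr}(G^\top HG)-\operatorname{tr}(G^\top JGF)+2\sum_i\alpha_i^2 .$$
Choose $R$ with $R^\top HR=I$ and $R^\top JR=\operatorname{Diag}(\lambda_j)$. Exactly one $\lambda_j$ is positive. Choose an orthogonal $Y$ with $Y^\top FY=\operatorname{Diag}(f_l)$, and substitute $G=R\tilde GY^\top$.

The first two terms become $\sum_{j,l}(1-\lambda_jf_l)\tilde G_{jl}^2$, and all but at most $r-1$ of these coefficients are positive. So the matrix of $h$ is a positive diagonal matrix of order $\mathcal O(n^2)$ plus at most $2n$ known rank-one terms. The Sherman–Morrison–Woodbury formula yields $\hat G$ in $\mathcal O(n^4)$ operations. The rotation (3.4) takes $\mathcal O(n^3)$. □

### 4.2 The algorithm

We first certify a small simplex around the barycenter, and then let it grow. For $\tau\ge0$ put
$$Q_\tau=(I+\tau E)\,Q\,(I+\tau E).$$
Right multiplication by $I+\tau E$ identifies the splittings of $Q$ with those of $Q_\tau$, and it commutes with the rotations (3.4). With $\bar m=Me$, the columns $m_i$ become $b_i=m_i+\tau\bar m$. Call $(M,N)$ *$\tau$-admissible* if all $b_i$ lie in $K$. In this case put
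$$\psi_\tau(M)=\sum_i\log|b_i|,\qquad k_\tau(M)=\sum_i\frac{[b_i,\bar m]}{|b_i|^2}.$$
The maximum of $\psi_\tau$ is $\psi^*_\tau=\frac n2\log\kappa(Q_\tau)$. Since $\sum_ib_i=(1+n\tau)\bar m$, we have $\bar m\in K$ and
$$k_\tau(M)\ge\frac n{1+n\tau}. \tag{4.5}$$

For every real $\theta$ we have $[b_i+\theta\bar m,b_i+\theta\bar m]\ge|b_i|^2+2\theta[b_i,\bar m]$. Suppose that $\theta\ge-\tau$ and $1+2\theta k_\tau(M)>0$. Then the splitting is $(\tau+\theta)$-admissible, by continuity in $\theta$, and
$$\psi_{\tau+\theta}(M)\ge\psi_\tau(M)+\tfrac12\log\big(1+2\theta k_\tau(M)\big). \tag{4.6}$$
Here we used $\prod_i(1+x_i)\ge1+\sum_ix_i$ for numbers $x_i>-1$ of equal sign. In particular, $\psi^*_\tau$ is nondecreasing in $\tau$.

**Algorithm 1** Search for a passing d.c.d.

**Require:** $Q\in\mathcal S^n$ with $\|Q\|\le1$, and $\varepsilon\in(0,1]$.

1. Put $q=e^\top Qe$. If $q\le0$, stop and report $\kappa(Q)<\varepsilon$.
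2. Put $p=[Q]_+e/\sqrt{e^\top[Q]_+e}$. Factor $[Q]_-=B^\top B$ and $[Q]_+-pp^\top=N^\top N$ with factors of full row rank. Put $M=\binom{p^\top}{B}$ and $\tau=10n/q$.
3. Perform the following round at most $\lfloor20n\log(17/\varepsilon)\rfloor+1$ times.
   - Replace $\tau$ by $\max\{0,\ \tau-1/(10k_\tau(M))\}$.
   - Apply Newton steps for $Q_\tau$ until $\delta^2\le1/250$.
   - If $\tau=0$, stop and return the certificate $M^\top JM$ and the d.c.d. (3.3).
4. Report $\kappa(Q)<\varepsilon$.

**Theorem 4.3** *Let $\|Q\|\le1$ and $0<\varepsilon\le1$.*

*(a) Algorithm 1 either returns a certificate and a passing d.c.d., or correctly reports that $\kappa(Q)<\varepsilon$. It takes $\mathcal O(n\log(2/\varepsilon))$ Newton steps and $\mathcal O(n^5\log(2/\varepsilon))$ operations.*

*(b) If $\kappa(Q)\ge\varepsilon$, then after $\mathcal O(n\log(2/\varepsilon))$ further Newton steps, the spectral d.c.d. of $D_MQD_M$ passes.*

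*Proof* An optimal certificate $L$ satisfies $q\ge e^\top Le\ge(\sum_i\sqrt{L_{ii}})^2$ by Lemma 2.1(a). Therefore
$$q\ge n^2\kappa(Q)\quad\text{whenever }\kappa(Q)>0. \tag{4.7}$$
This justifies step 1. Now let $q>0$. Denote by $\tau_j$ and $M_j$ the values after $j$ rounds, and put $k_j=k_{\tau_j}(M_j)$.

*The start.* The initial splitting has $Ne=0$. Hence $\bar m\in K$, $|\bar m|^2=q$ and $[m_i,\bar m]=(Qe)_i$. Moreover, $[m_i,m_i]\ge-1$, $\|\nu_i\|\le1$, $|(Qe)_i|\le n$ and $q\le n$. Since $\tau_0q=10n$ and $\tau_0^2q\ge100n$, we obtain
$$[b_i,b_i]\ge\tfrac12\tau_0^2q\ge50n,\qquad 0<[b_i,\bar m]\le2\tau_0q,\qquad (Q_{\tau_0})_{ii}\le2\tau_0^2q .$$
So the splitting is $\tau_0$-admissible. Every certificate for $Q_{\tau_0}$ has $i$-th diagonal entry at most $(Q_{\tau_0})_{ii}=|b_i|^2+\|\nu_i\|^2$. Thus the initial gap is at most $\frac1{100}$, and
$$k_0\le\frac{4n}{\tau_0},\qquad \psi^*_{\tau_0}\le\frac n2\log\frac{200n^2}{q}. \tag{4.8}$$

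*One round.* Suppose that a round starts with gap at most $\frac1{25}$. By (4.6) and the monotonicity of $\psi^*_\tau$, the splitting remains admissible when $\tau$ is decreased, and its new gap is at most $\frac1{25}+\frac12\log\frac54<\frac16$. By (4.1), every Newton step of the round increases $\psi_\tau$ by at least $\frac1{5000}$. So the number of these steps is bounded by an absolute constant. When they end, Lemma 4.1 for $Q_\tau$ shows that the gap is again at most $\frac1{25}$. Together with Lemma 4.2, this proves the bounds on the work and the validity of any returned certificate.

*The number of rounds.* Let $\kappa(Q)\ge\varepsilon$ and suppose that $\tau_R>0$. For $j<R$, apply (4.6) to $M_{j+1}$ with $\theta=\tau_j-\tau_{j+1}=1/(10k_j)$. This gives
$$\psi^*_{\tau_j}\ge\psi^*_{\tau_{j+1}}-\frac1{25}+\frac12\log\Big(1+\frac{k_{j+1}}{5k_j}\Big)\ge\psi^*_{\tau_{j+1}}+\frac1{20}+\frac1{12}\log\frac{k_{j+1}}{k_j},$$
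where we used $1+t/5\ge\frac65t^{1/6}$ for $t>0$. By (4.5), $k_R\ge1/(2\tau_0)$, so $k_0/k_R\le8n$. Also $\psi^*_{\tau_R}\ge\psi^*_0\ge\frac n2\log\varepsilon$. Summing over $j$ and using (4.7) and (4.8), we find
$$\frac R{20}\le\frac n2\log\frac{200}{\varepsilon^2}+\frac1{12}\log(8n)\le n\log\frac{17}\varepsilon .$$
Hence $\tau$ reaches zero within the permitted number of rounds. This proves (a).

For (b), Lemma 4.1 shows that $\mathcal O(n\log(2/\varepsilon))$ further steps reduce the gap to $\gamma\le\varepsilon^{2n}/(576n)$. Let $D$, $p$ and $\tilde Q$ be as in Theorem 3.4, and put $Q'=D_MQD_M$.

The diagonal entries of the optimal certificate are at most $1$ and have product at least $\varepsilon^n$. Hence $D_{ii}^2\le\varepsilon^{-n}$, and the Frobenius norm satisfies $\|\tilde Q\|_F\le\sqrt n\,\varepsilon^{-n}$. With $z_i$ as in Lemma 4.1, we have $Q'_{ij}=z_iz_j\tilde Q_{ij}$ and $|z_iz_j-1|\le12\sqrt\gamma$. It follows that $\|Q'-\tilde Q\|_F\le\frac12$.

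Projection onto the positive-semidefinite cone is nonexpansive in the Frobenius norm. So (3.8) yields
$$[Q']_+\succeq pp^\top-\tfrac12I,\qquad d_i^2:=([Q']_-)_{ii}\le p_i^2-\tfrac12 .$$
Thus $p_ip_j\ge d_id_j+\frac12$, and for $x\ge0$ we conclude that
$$x^\top[Q']_+x\ge(d^\top x)^2+\tfrac12(e^\top x)^2-\tfrac12\|x\|^2\ge(d^\top x)^2 .\qquad\square$$

**Corollary 4.4** *Let $\|Q\|\le1$ and $0<\eta\le1$.*

*(a) With $\mathcal O(n\log(2n/\eta))$ Newton steps one can either find a passing d.c.d. of $Q$, or establish that no d.c.d. of $Q-\eta I$ passes.*

*(b) With $\mathcal O(n\log^2(2n/\eta))$ Newton steps one can compute $\ell_{\rm Lor}(Q)$ up to an error of $2\eta$.*

*Proof* (a) If $Q-\eta I\in\mathcal D_n$, then $Q\succeq L+\frac\eta nE$ for a Lorentzian $L$. Lemma 2.1(b) then gives $\kappa(Q)\ge\eta^2/(16n^2)$. Run Algorithm 1 with this value of $\varepsilon$.

(b) Proposition 2.4, applied with the spectral d.c.d., shows that $\ell_{\rm Lor}(Q)\in[-1,1]$. For $t$ in this interval, run Algorithm 1 on $(Q-tE)/(n+1)$ with $\varepsilon=\eta^2/(16(n+1)^2)$. Success implies $\ell_{\rm Lor}(Q)\ge t$. By Lemma 2.1(b), failure implies $\ell_{\rm Lor}(Q)\le t+\eta$. Now use bisection. □

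## 5 The cost of a wrong scaling

The preprocessing in [3, Section 4] removes nonnegative rows, normalizes the diagonal, and truncates entries larger than one. The algorithm of [3] then passes one d.c.d. down to all subsimplices. We show that no subdivision rule can make up for a bad scaling, even on matrices which this preprocessing leaves unchanged.

**Theorem 5.1** *Let $n=4k$ with $k\ge3$, and let $0<\eta\le1$. There is an indefinite $Q\in\mathcal S^n$ with unit diagonal, entries in $[-1,1]$, and a negative entry in every row, such that:*

*(a) $\kappa(Q)\ge\eta/n$;*

*(b) every cover of $\Delta^s$ by subsimplices on which the inherited spectral d.c.d. of $Q$ passes has at least $(2k\sqrt\eta)^{2-k}$ members.*

*Proof* Let $\Pi$ be the orthogonal projection of $\mathbb R^k$ onto $e^\perp$. Define $F\in\mathcal S^{2k}$ by the following form in $w=(x,y)\in\mathbb R^k\times\mathbb R^k$:
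$$\begin{aligned}4\,w^\top Fw&=(\eta e^\top x+e^\top y)^2-\|\Pi(\eta x-y)\|^2+\|\Pi(\eta x+y)\|^2\\&=(\eta e^\top x+e^\top y)^2-\eta\|\Pi(x-y)\|^2+\eta\|\Pi(x+y)\|^2 .\end{aligned} \tag{5.1}$$
The entries of $F$ lie in $(0,\frac34)$, and $F_{ii}\le\frac14$. With $R=\operatorname{Diag}(1-F_{ii})$, put
$$Q=\begin{bmatrix}F+R&F-R\\F-R&F+R\end{bmatrix}.$$
The entries of $Q$ are as asserted. For $v=(z,z')$ and $w=z+z'$ we have
$$v^\top Qv=w^\top Fw+(z-z')^\top R(z-z').$$

(a) Take the first two terms in the first line of (5.1), divide by four, and regard the result as a form in $v$. By Lemma 2.1(a), its matrix is a certificate for $Q$. Half of its diagonal entries equal $\eta^2/n$, and the others equal $1/n$.

(b) Write $\|v\|_\pm^2=v^\top[Q]_\pm v$. The second line of (5.1) gives
$$4\|v\|_-^2=\eta\|\Pi(x-y)\|^2,$$
$$4\|v\|_+^2=(\eta e^\top x+e^\top y)^2+\eta\|\Pi(x+y)\|^2+4(z-z')^\top R(z-z').$$
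Indeed, the range of the first form consists of the vectors with $z=z'=(u,-u)$ and $u\perp e$, and these lie in the kernel of the second form. In particular, $Q$ is indefinite.

Suppose that the inherited d.c.d. passes on a subsimplex with vertex matrix $W$. For $v=W\lambda$ and $v'=W\lambda'$ with $\lambda,\lambda'\ge0$, condition (1.1) and the triangle inequality give
$$\|v+v'\|_+\ge d^\top(\lambda+\lambda')\ge\|v\|_-+\|v'\|_- . \tag{5.2}$$
For a unit vector $u\in\mathbb R^k$ with $u\perp e$, define $v(u)\in\mathbb R^n_+$ by $z=z'=\frac12(e+u,0)$. If $v(u)$ and $v(u')$ both lie in the cone generated by $W$, then (5.2) reads
$$4k^2\eta^2+\eta\|u+u'\|^2\ge4\eta,\qquad\text{that is,}\qquad\|u-u'\|\le2k\sqrt\eta .$$
So a cover as in (b) yields a cover of the unit sphere of $e^\perp$ by equally many sets of diameter at most $2k\sqrt\eta$. Project this sphere orthogonally onto a unit ball of dimension $k-2$. Each projected set lies in a ball of radius $2k\sqrt\eta$, and a comparison of volumes gives the bound. □

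For $\eta=n^{-4}$, the unscaled spectral d.c.d. needs at least $(2n)^{n/4-2}$ subsimplices. The robustification step of [3] cannot reduce this number, as it adds the same positive-semidefinite matrix to both parts. In contrast, Theorem 4.3 applied to $Q/n$ finds, with $\mathcal O(n\log n)$ Newton steps, a scaling for which the spectral d.c.d. passes at the root.

## 6 Conclusions and outlook

With the best d.c.d., the tests of Bomze and Eichfelder succeed at the root exactly when a second-order cone fits between the nonnegative orthant and $\operatorname{Pos}(Q)$. In the interior of this class, the spectral d.c.d. loses nothing provided that the matrix is scaled correctly, and a suitable scaling can be computed efficiently. The same statements hold on any subsimplex, with $W^\top QW$ in place of $Q$.

There are limits to these results. By Proposition 2.3, no choice of d.c.d. takes the root test beyond the sums of positive-semidefinite and nonnegative matrices, and for $n\ge4$ it misses some of these. Our complexity bounds refer to exact real arithmetic, and we have not tested Algorithm 1 numerically. It also remains open how many subsimplices are needed when the scaling is optimized anew at each node of the branch-and-bound tree.
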